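\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hmarginratio=1:1, bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\Z{{\mathbb Z}}
\newcommand\eps{\varepsilon}
\newcommand\dd{\,\mathrm{d}}
\newcommand\sD{{\mathsf D}}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}

\begin{document}

\title[A self-dual scheme for optimal investment]{A self-dual scheme and the cost of computing optimal investment strategies in markets with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider utility maximization in continuous time with a compact convex portfolio constraint, a concave friction and constant coefficients. The utility is any concave nondecreasing function whose slope obeys a power-type upper bound; it may have kinks and linear pieces. A change of variables turns the degenerate primal and dual Hamilton-Jacobi-Bellman equations into a single uniformly parabolic equation. For a linearly implicit discretization of this equation we prove, \textit{a priori} and up to logarithmic factors, that $N$ time steps and $N^2$ operations give both value functions with error $N^{-2}$, and primal and dual feedback controls which are optimal to within $N^{-4}$. An $\eps$-optimal strategy therefore costs $\eps^{-1/2}$ operations, up to logarithms. No algorithm which accesses the utility through point evaluations can improve this exponent, even if it is randomized.
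\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study how much computation is needed to find a nearly optimal strategy in the investment model of Cuoco and Liu \cite{CL}, which allows for portfolio constraints, margin requirements and different rates for borrowing and lending. The value function solves a Hamilton-Jacobi-Bellman (HJB) equation, and its convex conjugate solves a second one. Both equations degenerate, the first at the kinks of the utility function and the second on its linear pieces.

For degenerate equations with nonsmooth data, the general theory of monotone schemes provides fractional orders of convergence \cite{K00,BJ07,DJ,JPR,PRprob}. Picarelli and Reisinger \cite{PR} observed that, in the model of \cite{CL}, a one-sided estimate can be applied to both the primal and the dual problem. For a semi-Lagrangian scheme with time step $h$, mesh size $\Delta x$ and $M$ quadrature points, they bound the error in the value by a multiple of
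\begin{equation}\label{eq:old}
h^{(M-1)/2M}+\Delta x/h,
\end{equation}
plus a numerical duality gap which is computed \textit{a posteriori}. Making \eqref{eq:old} smaller than $\eps$ takes more than $\eps^{-5}$ nodes. Their paper closes by asking for a duality relation between the two discretizations, and whether the order can be raised by better time stepping.

Little is known about higher order without smoothness. Filtered schemes \cite{BPR18} converge, but their high order is tied to smooth solutions. The backward differentiation scheme BDF2 is stable for one-dimensional uniformly parabolic HJB equations \cite{BPR21}, and second order is again obtained for smooth solutions. Under cone constraints the dual equation is linear, and this gives regularity for nonsmooth utilities \cite{BMZ}, but the linearity is lost with bounded constraints or frictions. Duality has also been used to assess a given strategy, see \cite{HKW} and, for discrete-time certificates with power utility, \cite{Huh}. Such bounds do not say how expensive it is to find a good strategy.

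In this paper we determine that cost, up to logarithmic factors, when the coefficients are constant and the constraint set is compact. The utility is only assumed to be concave and nondecreasing, with a power-type upper bound on its slope. We construct a scheme which treats the primal and the dual problem at once, with $N(\log N)^C$ time levels and $N^2(\log N)^C$ operations. One static mean-variance maximization over the constraint set is counted as one operation. For both problems, locally uniformly in the state, Theorem \ref{teo:main} gives
\begin{equation}\label{eq:new}
\text{error in the value}\le CN^{-2},\qquad
\text{loss of the computed feedback}\le N^{-4}(\log N)^C .
\end{equation}
The loss is measured in the original continuous-time problem. An $\eps$-optimal strategy is thus obtained with $\eps^{-1/2}|\log\eps|^C$ operations. Conversely, Theorem \ref{teo:lower} shows that, in every market of our class in which investing is profitable at all, a multiple of $\eps^{-1/2}$ evaluations of the utility is needed in the worst case. Up to logarithms, finding the strategy is no more expensive than reading the utility function.

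The starting point is that the two equations degenerate in opposite regimes. If the mean of the primal and dual value functions is written as a function of $\log(x/y)$, where $x$ is wealth and $y$ is marginal utility, both become the same uniformly parabolic equation. We discretize it by an implicit Euler step with a small correction taken from a distant time level. The correction raises the order to two, and is small enough to leave the maximum norm estimates of the Euler scheme intact. The scheme is exact on kinks and on linear pieces, and as a consequence it computes the risk aversion with a small \emph{relative} error. The loss in utility is quadratic in that error.

Several ingredients have antecedents. The change of variables is a logarithmic version of Minty's parametrization of monotone graphs \cite{Minty}. A quasilinear equation for the risk aversion was used for constrained portfolio problems in \cite{KS}, with a fully invested portfolio and bounded risk aversion, so that no degeneracy occurs. Our gradient bound is modelled on Hamilton's estimate for the heat equation \cite{Ham}. Discrete maximal regularity is an established tool for nonlinear parabolic problems \cite{KLL}, and random bump functions are the usual source of lower bounds \cite{Novak}.

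The results are asymptotic. The powers of $\log N$ in our proof are large, and we report no numerical tests. Optimality is claimed for the computation of strategies, not of values. Finally, \cite{PR} allows coefficients which are H\"older continuous in time, and these are not covered here.

Section \ref{sec:setting} contains the assumptions and the change of variables. The scheme and the regularity estimates are given in Section \ref{sec:scheme}, the error bounds in Section \ref{sec:error}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:concl} concludes, and Appendix \ref{app} deals with the preparation of the data.

\section{Main assumptions and preliminary results}\label{sec:setting}

Let $B$ be a $d$-dimensional Brownian motion and $T>0$. A strategy is a progressively measurable process $\alpha$ with values in $A\subset\R^d$. The wealth satisfies
\begin{equation}\label{eq:X}
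\mathrm{d}X_s=X_s\big(r+m(\alpha_s)\big)\dd s+X_s\alpha_s^\top\sigma\dd B_s,\qquad m(a):=a^\top(b-r\mathbf 1)+g(a),
\end{equation}
and the value function is $v(t,x):=\sup_\alpha\E_{t,x}[U(X_T)]$, $x>0$. We work under the following assumptions.
\begin{itemize}
\item[\bf(H1)] $A$ is compact and convex, and $0\in A$.
\item[\bf(H2)] $r,b,\sigma$ are constant and $\sigma$ is invertible. The function $g:A\to\R$ is concave and Lipschitz, with $g(0)=0$.
\item[\bf(H3)] $\gamma:=\max_A m>0$.
\item[\bf(H4)] $U:(0,\infty)\to\R$ is concave, nondecreasing and not constant. For some $K\ge1$, every supergradient $y\in\partial U(x)$ satisfies $y\le K(x^{-K}+x^{-1/K})$.
\end{itemize}
If (H3) fails, $\alpha\equiv0$ is optimal by Jensen's inequality. Assumption (H4) covers the power, logarithmic and exponential utilities, $\min(x,1)$, and the utilities in the main theorem of \cite{PR}, which are Lipschitz together with their conjugates.

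The dual problem is $\wt v(t,y):=\inf_z\E_{t,y}[\wt U(Y_T)]$, where $\wt U(y):=\sup_{x>0}\{U(x)-xy\}$ and
\begin{equation}\label{eq:Y}
\mathrm{d}Y_s=-Y_s\big(r+\wt m(z_s)\big)\dd s-Y_sz_s^\top\dd B_s,\qquad \wt m(z):=\max_{a\in A}\{m(a)-z^\top\sigma^\top a\}.
\end{equation}
The infimum is over progressively measurable $z$ with $\int_t^T|z_s|^2\dd s<\infty$. (The control $\nu$ of \cite{CL,PR} corresponds to $z=\sigma^{-1}(b-r\mathbf 1+\nu)$.) Since $XY$ is a supermartingale,
\begin{equation}\label{eq:weak}
\wt v(t,y)\ge\sup_{x>0}\{v(t,x)-xy\}.
\end{equation}

Replacing $r$ by $r'$ in \eqref{eq:X} and \eqref{eq:Y}, with $m$ unchanged, only rescales the states by $e^{\pm(r-r')(T-t)}$. We may therefore assume that
\[
r=-\gamma/2,\qquad U(1)=0 .
\]
The letters $c,C$ denote positive constants which depend only on the market, on $T$ and on $K$. We write $f\asymp f'$ if $cf'\le f\le Cf'$, and $\Theta(x):=x^C+x^{-C}$. For controls bounded by $C$ one has $\E_{t,x}[\Theta(X_s)]\le C\Theta(x)$, and the same holds for $Y$.

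\subsection{The static problem}
For $R>0$ let
\[
F(R):=\max_{a\in A}\Big\{m(a)-\tfrac12R|\sigma^\top a|^2\Big\},
\]
let $a(R)$ be the maximizer, and set $s(R):=|\sigma^\top a(R)|$ and $z(R):=R\sigma^\top a(R)$. The risk aversion $R$ will be described by any of the equivalent variables
\begin{equation}\label{eq:vars}
\kappa=\log R\in\R,\qquad\lambda=\frac1{1+R}\in(0,1),\qquad w=2\lambda-1\in(-1,1).
\end{equation}
We define $G(w):=2F(R)-\gamma$ and $\beta(w):=G(w)-wG'(w)$, and the defects
\[
\mathcal E(R,a):=F(R)-m(a)+\tfrac12R|\sigma^\top a|^2,\qquad
\wt{\mathcal E}(R,z):=\wt m(z)+\frac{|z|^2}{2R}-F(R).
\]

\begin{lem}\label{lem:static}
Assume (H1) to (H3).
\begin{itemize}
\item[(i)] $a(\cdot)$ is locally Lipschitz, $s>0$, and $z(\cdot)$ is bounded.
\item[(ii)] $G(w)\to\pm\gamma$ as $w\to\pm1$, $G'\asymp1$, and $\log G'$ is a $2$-Lipschitz function of $\kappa$. In particular, $G'$ and $\beta$ are bounded Lipschitz functions of $\kappa$.
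\item[(iii)] Both defects are nonnegative, $\mathcal E(R,0)+\wt{\mathcal E}(R,0)=\gamma$, and
\begin{equation}\label{eq:defect}
\mathcal E(R,a(\wh R))+\wt{\mathcal E}(R,z(\wh R))\le C\big(\cosh(\log R-\log\wh R)-1\big).
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
Small multiples of a maximizer of $m$ show that $F>0$, so $s>0$. The optimality condition for $a(R)$ reads
\begin{equation}\label{eq:foc}
m(a)-m(a(R))\le z(R)^\top\sigma^\top(a-a(R)),\qquad a\in A.
\end{equation}
With $a=0$ it gives $Rs^2\le m(a(R))\le Cs$. Hence $|z|=Rs\le C$, and $F(R)\to0$ as $R\to\infty$. Clearly $F(R)\to\gamma$ as $R\to0$.

Let $u=\sigma^\top a(R)$ and $u'=\sigma^\top a(R')$. Adding \eqref{eq:foc} for $R$ and $R'$ gives $(Ru-R'u')^\top(u-u')\le0$. This implies $R|u-u'|\le|R-R'||u'|$, which completes (i). By the Cauchy-Schwarz inequality it also implies $(Rs-R's')(s-s')\le0$, where $s'=s(R')$. So $s$ is nonincreasing and $Rs$ is nondecreasing. It follows that both have $1$-Lipschitz logarithms as functions of $\kappa$, and that $s+Rs\ge s(1)$. As $F'=-s^2/2$, we find $G'=\frac12(s+Rs)^2$, which proves (ii).

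Taking $a=a(R)$ in the definition of $\wt m$ shows that $\wt{\mathcal E}\ge0$, and $\wt m(0)=\gamma$. By \eqref{eq:foc}, $\wt m(z(\wh R))=m(a(\wh R))-\wh Rs(\wh R)^2$. The left-hand side of \eqref{eq:defect} therefore equals
\[
s(\wh R)^2\frac{(R-\wh R)^2}{2R}=s(\wh R)\,|z(\wh R)|\,\big(\cosh(\log R-\log\wh R)-1\big).\qedhere
\]
\end{proof}

\subsection{The self-dual equation}
We associate with $U$ the function
\begin{equation}\label{eq:W0}
W_0(p):=\max_{x>0}\Big\{U(x)-\tfrac12e^{-p}x^2\Big\},\qquad p\in\R.
\end{equation}
For any function $W$ of $p$ we write $P[W]:=\frac12(W'+W'')$ and $Q[W]:=\frac12(W'-W'')$.

\begin{lem}\label{lem:transform}
(i) Under (H4), $W_0'$ is positive and locally Lipschitz, $|W_0''|\le W_0'$ a.e., and
\begin{equation}\label{eq:inverse}
U(x)=\inf_p\Big\{W_0(p)+\tfrac12e^{-p}x^2\Big\},\qquad
\wt U(y)=\sup_p\Big\{W_0(p)-\tfrac12e^{p}y^2\Big\}.
\end{equation}
The function $-\wt U$ satisfies (H4), with a constant depending only on $K$, and its transform \eqref{eq:W0} is $-W_0(-p)$.

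(ii) Let $W\in C^2(\R)$ be such that $P=P[W]$ and $Q=Q[W]$ lie between positive constants. Then the formulas \eqref{eq:inverse}, applied to $W$, define an increasing concave function $u\in C^2$ and its conjugate $\wt u\in C^2$. Their extrema are attained at $p$ when
\begin{equation}\label{eq:xy}
\log x=\tfrac12(\ell+p),\qquad\log y=\tfrac12(\ell-p),\qquad\ell:=\log(2W'(p)),
\end{equation}
and then $u'(x)=y$, $W(p)=\frac12(u(x)+\wt u(y))$ and $-xu''(x)/u'(x)=Q/P$.
\end{lem}

\begin{proof}
(i) The maximizer $x=x(p)$ is the unique point with $y:=e^{-p}x\in\partial U(x)$. Since $\partial U$ is a decreasing graph, $x$ is nondecreasing and $y$ is nonincreasing in $p$. By the envelope theorem $W_0'=xy/2$. Thus $e^pW_0'=x^2/2$ is nondecreasing and $e^{-p}W_0'=y^2/2$ is nonincreasing, which gives $|W_0''|\le W_0'$.

In the first formula of \eqref{eq:inverse}, the inequality $\le$ is clear. If $\partial U(x)$ contains some $y>0$, there is equality at $p=\log(x/y)$. Otherwise $U(x)=\sup U\ge W_0$, and we let $p\to\infty$. The superdifferential of $-\wt U$ is the inverse graph of $\partial U$, and $W_0(p)=\wt U(y)+xy/2$. This gives the remaining claims.

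(ii) In \eqref{eq:xy}, the derivatives of $\log x$ and $\log y$ with respect to $p$ are $P/(P+Q)$ and $-Q/(P+Q)$. Both maps are therefore diffeomorphisms of $\R$, and \eqref{eq:xy} are the first order conditions for the two extrema. One finds $u(x)=W+W'$, $\wt u(y)=W-W'$ and $u'(x)=e^{-p}x=y$. The claims follow.
\end{proof}

The HJB equation of \eqref{eq:X} is $v_t+xv_x(r+F(R))=0$, with $R=-xv_{xx}/v_x$. In the variables $\tau=T-t$ and $p$, this equation and its dual both become
\begin{equation}\label{eq:W}
W_\tau=W_p\,G\big(W_{pp}/W_p\big).
\end{equation}
The quantities \eqref{eq:vars} are now $R=Q/P$, $\lambda=P/W_p$ and $w=W_{pp}/W_p$. By Lemma \ref{lem:static}, equation \eqref{eq:W} is uniformly parabolic on the whole range $|w|<1$. Kinks correspond to $P=0$ and linear pieces to $Q=0$. Thanks to our choice of $r$, the solutions in these two limiting cases have the same dependence on time: they are combinations of $1$ and $e^{\gamma\tau-p}$, and of $1$ and $e^{\gamma\tau+p}$.

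\section{The numerical scheme}\label{sec:scheme}

\subsection{Description of the scheme}\label{sec:descr}
Let $N$ be a power of two, and set
\begin{equation}\label{eq:param}
\eps=N^{-4},\qquad L=\lceil\log(1/\eps)\rceil,\qquad J=L^{15},\qquad M=16L^{33},\qquad\varsigma=M^4\sqrt\eps .
\end{equation}
From now on $N\ge C$, so that constants can be absorbed by powers of $L$. By an \emph{operation} we mean an arithmetic operation or comparison on real numbers, or one evaluation of $\exp$, $\log$, $U$, or $R\mapsto(a(R),F(R))$.

\smallskip\noindent\textit{The data.}
For $|p|\le L$, a ternary search computes $W_0(p)$ to accuracy $\eps^{10}$ in $O(L)$ operations (see Appendix \ref{app}). The algorithm uses these approximate values. Let $\overline W_0$ be the $C^1$ function which equals $W_0$ on $[-L,L]$ and whose derivative is even about $\pm L$, hence $4L$-periodic. It satisfies $|\overline W_0''|\le\overline W_0'\le C/\eps$.

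Let $\Xi$ be the computed value of $2(W_0(L)-W_0(-L))+4L\eps$, and let $\psi$ be the centred Gaussian density with variance $\varsigma^2$. The regularized datum is
\begin{equation}\label{eq:V}
V(p):=(\psi*\overline W_0)(p)+\eps'p,
\end{equation}
where $\eps'=\eps+O(\eps^{10})$ is the number for which $V(p+4L)=V(p)+\Xi$. It satisfies $\eps/4\le P[V],Q[V]\le C/\eps$. For $i=0,1,2$, we compute an approximation $\wh V_i$ of $V^{(i)}$. It is the trapezoidal rule with step $\delta=\sqrt\eps/M^2$ for $\int_{-L\varsigma}^{L\varsigma}\psi^{(i)}(u)\overline W_0(p-u)\dd u$, plus the $i$-th derivative of $\eps p$.

\smallskip\noindent\textit{The grids.}
Let $\tau_j:=16^j\eps T$. Stage $j=1,\dots,\log_2N$ covers the interval $[\tau_{j-1},\tau_j]$, with space grid $h\Z$ and time step $k$, where
\[
h=h_j:=\frac{2^j}{MN^2},\qquad k=k_j:=\frac{\tau_j}{2^jM}.
\]
Within a stage, a superscript $n$ refers to the time $\tau_{j-1}+nk$. The numerical solution $\wh W$ is computed on one period and extended by $\wh W(p+4L)=\wh W(p)+\Xi$. We use the differences
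\[
\sD_1f(p):=\frac{f(p+h)-f(p-h)}{2\sinh h},\qquad
\sD_2f(p):=\frac{f(p+h)-2f(p)+f(p-h)}{2\cosh h-2},
\]
\[
\sD_\tau f^n:=\frac1{\tilde k}\Big[\Big(1+\frac1{2J}\Big)(f^n-f^{n-1})-\frac1{2J}\big(f^{n-J}-f^{n-J-1}\big)\Big],
\]
where $\tilde k:=\gamma^{-1}(1-e^{-\gamma k})\big(1+\frac1{2J}(1-e^{-\gamma Jk})\big)=k(1+O(k))$. All three are exact on $1$ and $e^{\gamma\tau\pm p}$. With $J=1$ and $k$ in place of $\tilde k$, the last one would be BDF2.

\smallskip\noindent\textit{The recursion.}
With $\wh w^n:=\sD_2\wh W^n/\sD_1\wh W^n$, we solve for $n\ge1$
\begin{equation}\label{eq:scheme}
\sD_\tau\wh W^n=G'(\wh w^{n-1})\,\sD_2\wh W^n+\beta(\wh w^{n-1})\,\sD_1\wh W^n .
\end{equation}
We shall prove that $\sD_1\wh W^n>0$ and $|\wh w^n|<1$ throughout. Then \eqref{eq:scheme} is a linear cyclic tridiagonal system with a strictly diagonally dominant M-matrix, which is solved in linear time. For $j\ge2$, the levels $n=-J,\dots,0$ are read off from the previous stage, since $h_j=2h_{j-1}$ and $k_j=8k_{j-1}$. For $j=1$ they are given by
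\begin{equation}\label{eq:start}
\wh W(\tau,\cdot):=\wh V_0+\frac{e^{\gamma\tau}-1}{\gamma}\,\wh V_1\,G(\wh V_2/\wh V_1),\qquad\tau\le\tau_0 .
\end{equation}

\smallskip\noindent\textit{The output.}
At the time levels $\tau=T-t$ of the stages we set
\[
v_N(t,x):=\min_{p\in h\Z}\Big\{\wh W(\tau,p)+\tfrac12e^{-p}x^2\Big\},\qquad
\wt v_N(t,y):=\max_{p\in h\Z}\Big\{\wh W(\tau,p)-\tfrac12e^{p}y^2\Big\}.
\]
In each stage, let $\wh\kappa$ and $\wh\ell$ be the bilinear interpolants in $(\tau,p)$ of $\log\frac{1-\wh w}{1+\wh w}$ and of $\log(2\sD_1\wh W)$. The feedback controls vanish for $\tau\le\tau_0$. For $\tau>\tau_0$ they are
\begin{equation}\label{eq:feedback}
\begin{aligned}
\wh a(t,x)&:=a\big(e^{\wh\kappa(\tau,p)}\big),&&\text{where }\ \wh\ell(\tau,p)+p=2\log x,\\
\wh z(t,y)&:=z\big(e^{\wh\kappa(\tau,p)}\big),&&\text{where }\ \wh\ell(\tau,p)-p=2\log y.
\end{aligned}
\end{equation}

The inequality $|\sD_2\wh W|<\sD_1\wh W$ says that the increments of $\wh W$ in $p$ are positive and that consecutive ones have ratio in $(e^{-h},e^h)$. Hence $|\wh\ell_p|<1$, and $p$ in \eqref{eq:feedback} is unique and can be found by bisection. The feedbacks are bounded and Lipschitz in $\log x$ and $\log y$. Inserted in \eqref{eq:X} and \eqref{eq:Y}, they define strong solutions $\wh X$ and $\wh Y$.

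\subsection{\textit{A priori} estimates for the regularized problem}
Let $U^\eps$ and $\wt U^\eps$ be obtained from $V$ by \eqref{eq:inverse}. The following lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:data}
Under (H4), $|U^\eps-U|\le C\varsigma^2\Theta$ and $|\wt U^\eps-\wt U|\le C\varsigma^2\Theta$ on $(0,\infty)$.
\end{lem}

For a solution $W$ of \eqref{eq:W} we use the notation $P,Q,\ell,\kappa,\lambda,w$ of Section \ref{sec:setting}, and we introduce the weights
\[
\phi_\pm:=\gamma W_p\pm W_\tau=W_p\,(\gamma\pm G(w)),\qquad\mu:=\min(\phi_+,\phi_-).
\]
By Lemma \ref{lem:static}(ii),
\begin{equation}\label{eq:weights}
\phi_+\asymp P,\qquad\phi_-\asymp Q,\qquad\mu\asymp\lambda(1-\lambda)W_p .
\end{equation}
The \emph{cylinder} of radius $l$ at $(\tau,p)$ is the part of $[\tau-l^2,\tau]\times[p-l,p+l]$ where time is nonnegative.

\begin{prop}\label{prop:reg}
Assume (H1) to (H4). Equation \eqref{eq:W} has a solution $W\in C^{1,2}([0,T]\times\R)$ with $W(0,\cdot)=V$, $W(\tau,p+4L)=W(\tau,p)+\Xi$ and $P,Q>0$. It has the following properties.
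\begin{itemize}
\item[(a)] Let $\varrho=L^{-2}(\tau+\varsigma^2)^{1/2}$. Then $|\ell_\tau-\gamma|\le C\lambda(1-\lambda)/\varrho$, and the oscillation of $\kappa$ on the cylinder of radius $l\le\varrho$ at $(\tau,p)$ is at most $Cl/\varrho$.
\item[(b)] Let $\tau>0$, $\rho=L^{-4}\sqrt\tau$ and $f\in\{P,Q,\phi_+,\phi_-\}$. Then
\begin{gather*}
\rho|f_p|+\rho^2|f_{pp}|+\rho^2|f_\tau|+\rho^3|f_{p\tau}|\le Cf\quad\text{a.e.},\\
|f_\tau(\tau,p)-f_\tau(\tau-u,p)|\le Cf\rho^{-4}u\log(e+1/u),\qquad0<u\le\rho^2 .
\end{gather*}
\item[(c)] For $\tau>0$, the functions $\phi=\phi_\pm$ are classical solutions of
\begin{equation}\label{eq:lin}
\phi_\tau=G'(w)\phi_{pp}+\beta(w)\phi_p,
\end{equation}
and $|\phi_{pp}(\tau,p+u)-\phi_{pp}(\tau,p)|\le C\phi\rho^{-2}(|u|/\rho)^{1/2}$ for $|u|\le\rho$.
\end{itemize}
\end{prop}

\begin{proof}
The proof uses no property of $G$ other than Lemma \ref{lem:static}(ii). These properties persist, with a slightly different $\gamma$, when $\log G'$ is mollified as a function of $\kappa$. We may thus assume that $G$ is smooth, and pass to the limit at the end by the Arzel\`a-Ascoli theorem.

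\textit{Step 1: existence.} The uniformly parabolic equation
\[
w_\tau=\big(G'(w)w_p+wG(w)\big)_p,\qquad w(0,\cdot)=V''/V',
\]
has a smooth periodic solution \cite[Chapter V]{LSU}. Constants are solutions, so $w$ remains in its initial range, and $\lambda(1-\lambda)\ge c\eps^2$. Define $\ell$ and $W$, starting from $\log(2V')$ and $V$, by
\begin{equation}\label{eq:ell}
\ell_\tau=G'(w)w_p+wG(w),\qquad W_\tau=\tfrac12e^\ell G(w).
\end{equation}
Then $\ell_p=w$ and $W_p=e^\ell/2$, so $W$ solves \eqref{eq:W}. Differentiation shows that $W_p$ and $W_\tau$, and hence $\phi_\pm$, solve \eqref{eq:lin}.

\textit{Step 2: proof of (a).} By \eqref{eq:ell}, the operator
\[
\mathcal M:=\partial_\tau-G'\partial_{pp}-(G''w_p+G+wG')\partial_p
\]
annihilates $\ell_\tau$ and $\ell_p=w$, and therefore $\lambda$. Let $S:=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$, so that $\lambda(1-\lambda)\le S\le CL\lambda(1-\lambda)$. With $\Lambda(\tau):=L(\tau+\varsigma^2)^{-1/2}$, we claim that
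\begin{equation}\label{eq:hamilton}
|\ell_\tau-\gamma|<\Lambda S .
\end{equation}
We shall use that $|wG(w)-\gamma|\le C\lambda(1-\lambda)$.

At $\tau=0$ we have $P=\psi*P[\overline W_0]+\eps'/2$, with $0\le P[\overline W_0]\le C/\eps$. Splitting the convolution at $|u|=4\sqrt L\varsigma$ gives
\[
|P_p|\le4\sqrt L\varsigma^{-1}P+C(\eps\varsigma)^{-1}e^{-8L}\le C\sqrt L\varsigma^{-1}P .
\]
The same holds for $Q$. Since $w_p=-2\lambda(1-\lambda)\kappa_p$, this proves \eqref{eq:hamilton} at $\tau=0$.

Suppose that equality first occurs in \eqref{eq:hamilton} at some point with $\tau>0$. There, \eqref{eq:ell} gives $|\lambda_p|\ge c\Lambda S$, and so
\[
\mathcal M\big(\Lambda S\mp(\ell_\tau-\gamma)\big)=\Lambda'S+\frac{\Lambda G'\lambda_p^2}{\lambda(1-\lambda)}\ge S(\Lambda'+c\Lambda^3)>0 .
\]
This is impossible at the first zero of a positive periodic function. Thus \eqref{eq:hamilton} holds. It gives the first bound in (a), and also $|\kappa_p|\le C/\varrho$.

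Let $\bar\lambda$ be the mean of $\lambda$ over $[p-l,p+l]$. As $2\lambda_\tau=(\ell_\tau-\gamma)_p$, we have $|\bar\lambda_\tau|\le C\bar\lambda(1-\bar\lambda)/(l\varrho)$. Hence $\log((1-\bar\lambda)/\bar\lambda)$ changes by at most $Cl/\varrho$ in time $l^2$. It differs from $\kappa$ by at most $Cl/\varrho$, and (a) follows.

\textit{Step 3: proof of (b) and (c).} Rescale the cylinder of radius $4\rho$ to unit size. By (a), the coefficients of \eqref{eq:lin} have bounded H\"older norms there. By (a) and \eqref{eq:weights}, each of $\phi_\pm$ is comparable to a constant there, which we normalize to one. The interior Schauder estimates \cite[Chapter IV]{LSU} bound $\phi_\pm$ in the parabolic H\"older space of order $2+\frac12$. This proves (c).

Before normalization, $\log(\phi_+/\phi_-)=\log\frac{\gamma+G}{\gamma-G}$ is a function of $\kappa$, with derivative
\[
-\frac{4\gamma\,G'\,\lambda(1-\lambda)}{(\gamma+G)(\gamma-G)} .
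\]
The modulus of this derivative is comparable to one and has a Lipschitz logarithm. Likewise, $\log\lambda$, $\log(1-\lambda)$ and $\log(\gamma\pm G)$ have bounded first and second derivatives in $\kappa$. Therefore
\begin{equation}\label{eq:chain}
\begin{gathered}
\kappa,\ \log(P/\phi_+),\ \log(Q/\phi_-)\ \text{ are functions of }\log(\phi_+/\phi_-)\\
\text{with bounded first and second derivatives.}
\end{gathered}
\end{equation}
In particular, the rescaled coefficients of \eqref{eq:lin} are Lipschitz in time.

It follows that $\chi=\partial_\tau\phi_\pm$ is a bounded solution of \eqref{eq:lin} with a bounded source. Interior estimates bound $\chi_p$. Hence $\chi$, multiplied by a cutoff function, solves a Cauchy problem with zero initial datum, H\"older coefficients and bounded source. The fundamental solution $\Gamma$ of such a problem satisfies $\int|\partial_\tau\Gamma(\tau,p;\tau',p')|\dd p'\le C/(\tau-\tau')$ \cite[Chapter IV, \S13]{LSU}. By Duhamel's formula, $\chi$ has modulus of continuity $Cu\log(e+1/u)$ in time. Scaling back gives (b) for $\phi_\pm$, and \eqref{eq:chain} transfers it to $P$ and $Q$.
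\end{proof}

\section{Error estimates}\label{sec:error}

In this section (H1) to (H4) are in force and $W$ is the solution of Proposition \ref{prop:reg}. In stage $j$ we write
\[
\rho:=L^{-4}\sqrt{\tau_j},\qquad\eta:=\frac{2^{-j}}M,\qquad\theta=\theta_j:=\frac{4^{-j}}M,
\]
so that
\begin{equation}\label{eq:scales}
h/\rho\asymp L^4\eta,\qquad k/\rho^2=L^8\eta,\qquad\eta^2=\theta/M,\qquad\theta\le\eta\le1/M .
\end{equation}
All times used in the stage lie in $[\tau_j/32,\tau_j]$, so Proposition \ref{prop:reg} applies with this $\rho$. On cylinders of radius $C\rho$, the weights $\phi_\pm$ vary by a bounded factor and $\kappa$ oscillates by at most $CL^{-2}$.

\subsection{Consistency}
The truncation errors are proportional to the \emph{smaller} of $P$ and $Q$. The reason lies in the following identities, which are immediate from the definitions:
\begin{align}
Z_1&:=W_{ppp}-W_p=2(P_p-P)=-2(Q_p+Q),\label{eq:Z1}\\
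Z_2&:=W_{\tau\tau}-\gamma W_\tau=(\partial_\tau-\gamma\partial_p-\gamma)\phi_++2\gamma^2P=-(\partial_\tau+\gamma\partial_p-\gamma)\phi_--2\gamma^2Q,\label{eq:Z2}\\
Z_3&:=W_p(\ell_\tau-\gamma)=\partial_p\phi_+-2\gamma P=-\partial_p\phi_--2\gamma Q.\label{eq:Z3}
\end{align}

\begin{lem}\label{lem:cons}
At the nodes of stage $j$,
\begin{gather}
\rho^{-1}|\sD_1W-W_p|+|\sD_2W-W_{pp}|\le CL^8\eta^2\mu,\label{eq:cons1}\\
|\sD_\tau W-W_\tau|\le CL^{32}\eta^2\mu .\label{eq:cons2}
\end{gather}
If $\wh w$ corresponds to a number $\wh\kappa$ with $|\wh\kappa-\kappa|\le1$, then
\begin{equation}\label{eq:cons3}
|W_\tau-G'(\wh w)W_{pp}-\beta(\wh w)W_p|\le C|\wh\kappa-\kappa|^2\mu .
\end{equation}
\end{lem}

\begin{proof}
Variation of constants gives
\[
W(p+u)=W+W_p\sinh u+W_{pp}(\cosh u-1)+\int_0^u\big(\cosh(u-u')-1\big)Z_1(p+u')\dd u' .
\]
So the errors of $\sD_1$ and $\sD_2$ are at most $Ch^2\sup|Z_1|$ and $Ch^2\sup|\partial_pZ_1|$, with suprema over the stencil. By \eqref{eq:Z1} and Proposition \ref{prop:reg}(b), $\rho|Z_1|+\rho^2|\partial_pZ_1|\le C\mu$. This proves \eqref{eq:cons1}.

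Similarly, $W(\tau+u)=W+W_\tau(e^{\gamma u}-1)/\gamma+\mathcal R(u)$. By \eqref{eq:Z2} and Proposition \ref{prop:reg}(b), for $-(J+1)k\le u\le0$,
\[
\mathcal R'(u)=\int_0^ue^{\gamma(u-u')}Z_2(\tau+u')\dd u'=uZ_2(\tau)+O\big(L\rho^{-4}\mu\max(|u|,k)^2\big).
\]
The operator $\sD_\tau$ is exact on the first two terms of the expansion. It annihilates $u^2$ at $u=0$, because $-(1+\frac1{2J})+\frac{2J+1}{2J}=0$. The error is therefore at most $CLJk^2\rho^{-4}\mu$, which is \eqref{eq:cons2}.

The left-hand side of \eqref{eq:cons3} equals $W_p|G(w)-G(\wh w)-G'(\wh w)(w-\wh w)|$. Now $|w-\wh w|\le C\lambda(1-\lambda)|\kappa-\wh\kappa|$, and $G'$ is Lipschitz in $\kappa$. We conclude by \eqref{eq:weights}.
\end{proof}

\subsection{Relative error bounds on the grid}
We write $\partial_kf^n:=(f^n-f^{n-1})/k$ and $\partial_hf(p):=(f(p+h)-f(p))/h$. The next estimate is classical, and we include its short proof.

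\begin{lem}\label{lem:maxreg}
Let $D\asymp1$ be a constant, and let bounded functions $u^n$ on $h\Z$ satisfy $\partial_ku^n-D\,\sD_2u^n=f^n$ for $1\le n\le\bar n$. Then
\[
\|\sD_2u^{\bar n}\|_\infty\le\|\sD_2u^0\|_\infty+C\log(2\bar n)\max_n\|f^n\|_\infty .
\]
\end{lem}

\begin{proof}
The operator $H=D\,\sD_2$ generates a symmetric random walk in continuous time. Its kernel at time $t$ is unimodal, with maximum at most $Ch/\sqrt t$. Hence $\|\partial_he^{tH}\|\le C/\sqrt t$ in the operator norm of $\ell^\infty$, and $\|He^{tH}\|\le C/t$ by the semigroup property.

The resolvent $I_k=(1-kH)^{-1}$ is a contraction with $\|kHI_k\|\le2$, and
\[
I_k^n=\int_0^\infty e^{tkH}\frac{t^{n-1}e^{-t}}{(n-1)!}\dd t .
\]
Therefore $\|kHI_k^n\|\le C/n$ for all $n\ge1$. It remains to apply $H$ to $u^{\bar n}=I_k^{\bar n}u^0+k\sum_{n=1}^{\bar n}I_k^nf^{\bar n+1-n}$.
\end{proof}

The error $e:=\wh W-W$ is periodic in $p$. We measure its differences by
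\[
[e]^n:=\rho^{-1}|\partial_he^n|+|\sD_2e^n|+|\partial_ke^n| .
\]

\begin{prop}\label{prop:grid}
The scheme is well defined. At all nodes of stage $j$ one has $|\sD_2\wh W|<\sD_1\wh W$ and
\begin{equation}\label{eq:grid}
|e|\le\tau_j\theta\mu,\qquad[e]\le L^{14}\theta\mu .
\end{equation}
\end{prop}

\begin{proof}
Suppose that, at the beginning of stage $j$,
\begin{equation}\label{eq:entry}
|e^0|\le\tfrac14\tau_j\theta\mu,\qquad[e]^n\le L^{12}\theta\mu\quad\text{for }-J<n\le0 .
\end{equation}
For $j=1$ this is Lemma \ref{lem:start}. We prove by induction on $n\ge0$ that, for both $\phi=\phi_+$ and $\phi=\phi_-$,
\begin{equation}\label{eq:claim}
|e^n|\le\tau_j\theta\phi^n,\qquad[e]^n\le CL\,\omega^n,\qquad\text{where }\ \omega^n:=\big(L^{10}+L^{12}\exp(-nk/\rho^2)\big)\theta\phi^n .
\end{equation}
This implies \eqref{eq:grid}. It also gives $[e]\le CL^{11}\theta\mu$ for $\tau\ge\tau_j/2$. Up to bounded factors, differences on the next grid are averages of differences on the present one. Moreover $\theta_j=4\theta_{j+1}$ and $\tau_j\theta_j=\frac14\tau_{j+1}\theta_{j+1}$. So \eqref{eq:claim} yields \eqref{eq:entry} for stage $j+1$.

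For $n=0$, \eqref{eq:claim} follows from \eqref{eq:entry}. In the induction step we only use that $[e]^n\le L^{14}\theta\mu$ for $-J<n<\bar n$, so the constant in \eqref{eq:claim} does not depend on $\bar n$ or $j$.

\textit{Step 1: the error equation.} For $0\le n<\bar n$, \eqref{eq:cons1} gives
\begin{equation}\label{eq:nodal}
\rho^{-1}|\sD_1\wh W-W_p|+|\sD_2\wh W-W_{pp}|\le CL^{14}\theta\mu .
\end{equation}
By \eqref{eq:weights}, $\frac12(\sD_1\pm\sD_2)\wh W$ then approximate $P$ and $Q$ with relative error $CL^{14}\theta$. Hence they are positive, $|\wh\kappa^n-\kappa^n|\le CL^{14}\theta$, and level $\bar n$ is well defined. As $|\kappa_\tau|\le C\rho^{-2}$, we also have
\begin{equation}\label{eq:lag}
|\wh\kappa^{n-1}-\kappa^n|\le CL^{14}\eta,\qquad1\le n\le\bar n .
\end{equation}
Let $c_0:=(1+\frac1{2J})k/\tilde k=1+O(1/J)$ and
\[
\mathcal Lu^n:=c_0\partial_ku^n-G'(\wh w^{n-1})\sD_2u^n-\beta(\wh w^{n-1})\sD_1u^n .
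\]
We move the lagged term of \eqref{eq:scheme} to the right-hand side. Lemma \ref{lem:cons}, \eqref{eq:lag} and \eqref{eq:scales} give, for $1\le n\le\bar n$,
\begin{equation}\label{eq:source}
|\mathcal Le^n|\le C(L^{32}+L^{28})\eta^2\mu+\frac CJ|\partial_ke^{n-J}|\le C\Big(\frac{L^{32}}M+\frac{L^{14}}J\Big)\theta\mu\le\frac CL\theta\mu .
\end{equation}

\textit{Step 2: the bound on $e$.} The weight $\phi$ solves \eqref{eq:lin}. By Proposition \ref{prop:reg}(b), (c) and \eqref{eq:lag},
\[
|\mathcal L\phi^n|\le C\rho^{-2}\big(J^{-1}+L^{14}\eta+(L^4\eta)^{1/2}\big)\phi^n\le\frac{C\phi^n}{L\tau_j}.
\]
Since $\phi^{n-1}=(1+O(L^8\eta))\phi^n$, the periodic function $\Phi^n:=(\frac14\tau_j+\frac12nk)\theta\phi^n$ satisfies
\[
\mathcal L\Phi^n=\tfrac12c_0\theta\phi^{n-1}+(\tfrac14\tau_j+\tfrac12nk)\theta\,\mathcal L\phi^n\ge\tfrac14\theta\phi^n\ge|\mathcal Le^n| .
\]
Also $\Phi^0\ge|e^0|$. The discrete maximum principle gives $|e^n|\le\Phi^n\le\tau_j\theta\phi^n$ for $n\le\bar n$.

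\textit{Step 3: the bound on $[e]$.} Let $\Upsilon$ be the maximum of $[e]^n/\omega^n$ over all nodes with $0\le n\le\bar n$. It is finite by periodicity. The weight $\omega$ varies by a bounded factor on cylinders of radius $2\rho$, and $\rho^{-2}|e|\le L^8\theta\phi\le L^{-2}\omega$ by Step 2.

We use the interpolation inequality $|\partial_he|\le C(l\sup|\sD_2e|+l^{-1}\sup|e|)$, where the suprema are over nodes within distance $l\ge h$. With $l=\rho/L^2$ it gives
\begin{equation}\label{eq:interp}
\rho^{-1}|\partial_he|\le C(1+L^{-2}\Upsilon)\omega .
\end{equation}
Fix a node with $1\le n\le\bar n$. Let $D$ and $\omega_*$ be the values there of $G'(\wh w^{n-1})/c_0$ and $\omega$. On the cylinder of radius $\rho$ at this node, the diffusion coefficient of $\mathcal L/c_0$ differs from $D$ by at most $CL^{-2}$, because of \eqref{eq:lag} and the oscillation bound for $\kappa$.

Let $\zeta$ be a smooth cutoff at scale $\rho$, equal to one on the cylinder of radius $\rho/2$ and zero outside that of radius $3\rho/4$. The discrete product rule, \eqref{eq:source} and \eqref{eq:interp} show that, at the levels $1,\dots,n$,
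\[
|(\partial_k-D\,\sD_2)(\zeta e)|\le C(1+L^{-2}\Upsilon)\omega_* .
\]
At level $0$ we have $|\sD_2(\zeta e)|\le C\omega_*$. Indeed, either $\zeta$ vanishes there, or the cylinder meets level $0$ and \eqref{eq:entry} applies.

Lemma \ref{lem:maxreg} now bounds $|\sD_2e|$ at the chosen node by $CL(1+L^{-2}\Upsilon)\omega_*$. By \eqref{eq:source} and \eqref{eq:interp}, the same bound holds for $[e]$. Thus $\Upsilon\le CL+C\Upsilon/L$, and so $\Upsilon\le CL$. This is \eqref{eq:claim} at level $\bar n$.
\end{proof}

\subsection{Error bounds for the values and the controls}
We can now state the main result.

\begin{teo}\label{teo:main}
Assume (H1) to (H4). There is a constant $C$, depending only on the market, $T$ and $K$, such that the following holds for every power of two $N\ge C$. The scheme of Section \ref{sec:descr} uses at most $N(\log N)^C$ time levels and $N^2(\log N)^C$ operations. For all $t\in[0,T]$ and $x,y>0$,
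\begin{align}
0\le v(t,x)-\E_{t,x}\big[U(\wh X_T)\big]&\le N^{-4}(\log N)^C\,(x^C+x^{-C}),\label{eq:loss}\\
0\le\E_{t,y}\big[\wt U(\wh Y_T)\big]-\wt v(t,y)&\le N^{-4}(\log N)^C\,(y^C+y^{-C}).\label{eq:dloss}
\end{align}
At the time levels of all stages, and in particular at $t=0$,
\begin{equation}\label{eq:values}
|v_N(t,x)-v(t,x)|\le CN^{-2}(x^C+x^{-C}),\qquad|\wt v_N(t,y)-\wt v(t,y)|\le CN^{-2}(y^C+y^{-C}).
\end{equation}
\end{teo}

\begin{proof}
\textit{Step 1: the cost.} Stage $j$ has at most $2^jM$ levels with $4LMN^22^{-j}$ nodes each, and there are $\log_2N$ stages. The starting values take $L^C$ operations for each of $2LMN^2$ space nodes.

\textit{Step 2: the risk aversion.} Let $v^\eps(t,\cdot)$ and $\wt v^\eps(t,\cdot)$ be obtained from $W(T-t,\cdot)$ by \eqref{eq:inverse}. By Lemma \ref{lem:transform}(ii) and the envelope theorem, they are conjugate functions of class $C^{1,2}$. At points related by \eqref{eq:xy},
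\begin{equation}\label{eq:hjb}
\begin{gathered}
xv^\eps_x=-y\wt v^\eps_y=xy,\qquad x^2v^\eps_{xx}=-xyR,\qquad y^2\wt v^\eps_{yy}=xy/R,\\
v^\eps_t=\wt v^\eps_t=-W_\tau=-xy\,(r+F(R)).
\end{gathered}
\end{equation}

By Proposition \ref{prop:reg}(b), the bilinear interpolation error of $\kappa=\log(Q/P)$ in stage $j$ is at most $C(h^2\rho^{-2}+Lk^2\rho^{-4})\le C\theta$. The same proposition and \eqref{eq:Z3} give $\rho|\ell_{pp}|+\rho^3|\ell_{\tau\tau}|\le C\lambda(1-\lambda)$. Combining these facts with \eqref{eq:nodal}, we obtain throughout the stage
\[
|\wh\kappa-\kappa|\le CL^{14}\theta,\qquad|\wh\ell-\ell|\le CL^{14}\theta\rho\,\lambda(1-\lambda).
\]
Recall that $(\ell+p)_p=2\lambda$ and $(\ell-p)_p=-2(1-\lambda)$. The factor $\lambda(1-\lambda)$ therefore ensures that, for any given $x$ or $y$, the solution $p$ of \eqref{eq:feedback} is within $CL^{14}\theta\rho$ of the solution of \eqref{eq:xy}. Since $|\kappa_p|\le C/\rho$, the risk aversion $\wh R$ used by either feedback satisfies
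\begin{equation}\label{eq:Rhat}
|\log\wh R-\log R|\le CL^{14}\theta\le4^{-j}\qquad\text{for }\tau_{j-1}<T-t\le\tau_j ,
\end{equation}
where $R$ is the exact risk aversion at the same $x$, respectively $y$.

\textit{Step 3: verification.} Let $\mathcal Z$ be the set of dual controls bounded by $\sup_R|z(R)|$. The product $xy=2W_p$ is bounded, so the stochastic integrals in It\^o's formula are martingales. By \eqref{eq:hjb}, for every $\alpha$ and every $z\in\mathcal Z$,
\begin{align}
v^\eps(t,x)-\E_{t,x}[U^\eps(X_T)]&=\E_{t,x}\int_t^TX_sv^\eps_x(s,X_s)\,\mathcal E(R,\alpha_s)\dd s\ge0,\label{eq:ver1}\\
\E_{t,y}[\wt U^\eps(Y_T)]-\wt v^\eps(t,y)&=\E_{t,y}\int_t^TY_s|\wt v^\eps_y(s,Y_s)|\,\wt{\mathcal E}(R,z_s)\dd s\ge0.\label{eq:ver2}
\end{align}
Here $R$ is evaluated at the current state.

The exact feedbacks $a(R)$ and $z(R)$ are Lipschitz in the logarithm of the state, and they make the right-hand sides vanish. Together with Lemma \ref{lem:data}, this gives
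\begin{equation}\label{eq:close}
|v^\eps-v|\le C\varsigma^2\Theta,\qquad|\wt v^\eps-\wt v^{\mathcal Z}|\le C\varsigma^2\Theta,\qquad\text{where }\ \wt v^{\mathcal Z}:=\inf_{z\in\mathcal Z}\E_{t,y}[\wt U(Y_T)].
\end{equation}
In particular $|v^\eps|,|\wt v^\eps|\le C\Theta$. By concavity and convexity, $xv^\eps_x\le C\Theta(x)$ and $y|\wt v^\eps_y|\le C\Theta(y)$.

We check that $\wt v^{\mathcal Z}=\wt v$. Fix $t,y$ and $\iota>0$. The points $x_\eps=-\wt v^\eps_y(t,y)$ are bounded from above uniformly in $N$. Hence, as $N\to\infty$,
\[
\wt v^\eps(t,y)\le v^\eps(t,x_\eps+\iota)-x_\eps y\le\sup_x\{v(t,x)-xy\}+\iota y+o(1).
\]
With \eqref{eq:close} and \eqref{eq:weak}, this shows that $\wt v^{\mathcal Z}\le\sup_x\{v-xy\}\le\wt v\le\wt v^{\mathcal Z}$.

Now insert the computed feedbacks in \eqref{eq:ver1} and \eqref{eq:ver2}. By Lemma \ref{lem:static}(iii) and \eqref{eq:Rhat}, their defects are at most $\gamma$ for $T-s\le\tau_0$, and at most $C16^{-j}$ in stage $j$. The right-hand sides are therefore bounded by
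\[
C\Theta\sum_{j=0}^{\log_2N}16^{-j}\tau_j\le CL\eps\,\Theta .
\]
Lemma \ref{lem:data} and \eqref{eq:close} give \eqref{eq:loss} and \eqref{eq:dloss}, because $\varsigma^2=M^8N^{-4}$.

\textit{Step 4: the values.} By \eqref{eq:grid}, $|e|\le\iota W_p$ with $\iota=CN^{-2}$. As $|W_{pp}|\le W_p$, this implies $\wh W(\tau,p)\ge W(\tau,p-2\iota)$, and so $v_N(t,x)\ge v^\eps(t,xe^{-\iota})$. Conversely, choosing the node nearest to the exact minimizer gives $v_N\le v^\eps+C(\iota+h^2)xv^\eps_x$. Since $h\le1/N$, the first bound in \eqref{eq:values} follows from \eqref{eq:close}. The second is symmetric.
\end{proof}

\begin{remark}
In \cite{PR} the dual controls are restricted to a compact set, which may leave a gap that does not vanish under refinement. Step 3 shows that, under (H1) to (H4), the ball of radius $\sup_R|z(R)|$ leaves no gap, whatever the utility.
\end{remark}

\section{A lower bound for the cost}\label{sec:lower}

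We now consider arbitrary algorithms which know the market. They may evaluate $U$ and any of its derivatives at $q$ adaptively and randomly chosen points, and then return a strategy $\alpha$ for the initial state $(t,x)=(0,1)$. All other computation is free. We write $\mathcal J(U,\alpha):=\E_{0,1}[U(X_T)]$ and $\mathcal V(U):=\sup_\alpha\mathcal J(U,\alpha)$.

\begin{teo}\label{teo:lower}
Assume (H1) to (H3). There exist $K_0$ and $c>0$, depending only on the market and $T$, with the following property. For every $q\ge1$ and every algorithm using at most $q$ evaluations, there is a smooth utility $U$, satisfying (H4) for all $K\ge K_0$, for which the expected loss $\mathcal V(U)-\mathcal J(U,\alpha)$ is at least $cq^{-2}$.
\end{teo}

\begin{proof}
The function $F$ is positive and tends to zero, so it is not affine. Choose $R_0>0$ such that $F$ is affine in no neighbourhood of $R_0$. Then the convex function
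\[
\mathcal E(R,a(R_0))=F(R)-F(R_0)-F'(R_0)(R-R_0)
\]
is positive for all $R>R_0$ or for all $R<R_0$.

Let $U_0'(x)=x^{-R_0}$, and let $X^0$ be the wealth under the constant strategy $a_0=a(R_0)$. This is a nondegenerate geometric Brownian motion. Moreover, $U_0'(X_T^0)$ is a constant multiple of $Y_T$ for the control $z(R_0)$, and $X^0Y$ is a martingale by \eqref{eq:foc}. Hence
\begin{equation}\label{eq:opt0}
\E\big[U_0'(X_T^0)(X_T-X_T^0)\big]\le0\qquad\text{for every strategy.}
\end{equation}

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi''|\le\frac12\min_{[1,2]}|U_0''|$. For a large integer $n$ and $\delta=1/n$, let
\[
U_\xi(x):=U_0(x)+\delta^2\sum_{i=0}^{n-1}\xi_i\,\chi\Big(\frac{x-1}\delta-i\Big),
\]
where the $\xi_i$ are independent uniform signs. These utilities satisfy (H4) for all $K\ge K_0:=2\max(R_0,1/R_0)$.

\textit{An investor who knows $\xi$.} In the $i$-th cell, the relative risk aversion of $U_\xi$ is
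\[
R_\xi(x)=R_0-\xi_ix^{1+R_0}\chi''\Big(\frac{x-1}\delta-i\Big)+O(\delta).
\]
Since $\chi''$ takes both signs, $\mathcal E(R_\xi(x),a_0)\ge c$ on a set $S_\xi\subset[1,2]$ of measure at least $c$.

Let $t_1=T-\vartheta\delta^2$ with $\vartheta\in(0,1)$. Modify the strategy $a_0$ by switching at time $t_1$ to $a(R_\xi(X^0_{t_1}))$ if $X^0_{t_1}\in S_\xi$. This event has probability at least $c$. We have $|U_\xi'''-U_0'''|\le C/\delta$, and the wealth moves by $O(\sqrt\vartheta\delta)$ in every $L^p$ after $t_1$. By It\^o's formula, the conditional gain from the switch is therefore at least $\vartheta\delta^2(c-C\sqrt\vartheta)$. Fixing a small $\vartheta$ and averaging over $\xi$, we obtain
\begin{equation}\label{eq:informed}
\E_\xi\big[\mathcal V(U_\xi)\big]\ge\E_\xi\big[\mathcal J(U_\xi,a_0)\big]+c\delta^2=\mathcal J(U_0,a_0)+c\delta^2 .
\end{equation}

\textit{The algorithm.} Reveal to the algorithm the sign of every cell in which it makes an evaluation, and condition on these signs and on its internal randomness. Then $\alpha$ is fixed and the other signs are still uniform. The conditional mean of $\mathcal J(U_\xi,\alpha)$ is thus $\mathcal J(\overline U,\alpha)$, where $|\overline U-U_0|\le C\delta^2\mathbf 1_S$ and $S\subset[1,2]$ is a union of at most $q$ cells.

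By strict concavity,
\[
U_0(x)\le U_0(x')+U_0'(x')(x-x')-c\min(1,|x-x'|^2)\mathbf 1_{[1,2]}(x).
\]
We apply this with $x=X_T$ and $x'=X_T^0$, and use \eqref{eq:opt0}. Since $X_T^0$ has a bounded density,
\[
\mathcal J(\overline U,\alpha)\le\mathcal J(U_0,a_0)+C\delta^2\,\mathbb P\big[\operatorname{dist}(X^0_T,S)\le C\delta\big]\le\mathcal J(U_0,a_0)+Cq\delta^3 .
\]
By \eqref{eq:informed}, the loss averaged over $\xi$ is at least $c\delta^2-Cq\delta^3$. It remains to take for $n$ a sufficiently large fixed multiple of $q$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For constant coefficients and a compact constraint set, Theorems \ref{teo:main} and \ref{teo:lower} show that the worst-case cost of an $\eps$-optimal strategy, over the utilities (H4) with $K\ge K_0$, is $\eps^{-1/2}$ up to logarithmic factors. The same computation gives an $\eps$-optimal dual control, and both value functions with second order accuracy, again up to logarithms.

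Three questions remain open. The first is whether the value can be computed at the same cost as the strategy, since \eqref{eq:values} requires $\eps^{-1}$ operations, up to logarithms, for accuracy $\eps$. The second is whether the estimates hold with $J$ and $M$ independent of $N$, and in particular for the BDF2 choice $J=1$, which would matter in practice. The third is the extension to coefficients which depend smoothly on time.

\appendix

\section{Preparation of the data}\label{app}

\subsection{The regularized utility}
We first justify the evaluation of $W_0$ on $[-L,L]$. By (H4), the maximizer in \eqref{eq:W0} is at most $C/\eps$. Since $U$ is nondecreasing, restricting to $x\ge\eps^{20}$ changes the maximum by at most $e^L\eps^{40}$. On $[\eps^{20},C/\eps]$ the objective is concave, with Lipschitz constant at most $\eps^{-C}$. So $O(L)$ steps of ternary search suffice.

\begin{proof}[Proof of Lemma \ref{lem:data}]
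Since $|\overline W_0''|\le\overline W_0'$ and $\psi$ is even, we have on $[-L,L]$
\begin{equation}\label{eq:VW}
|V-W_0|\le C\varsigma^2(1+W_0'),\qquad cW_0'\le V'\le CW_0'+2\eps .
\end{equation}
For $f\in\{W_0,V\}$, let $x_f(p):=(2e^pf'(p))^{1/2}$. This function is nondecreasing, and the derivative of $f(p)+\frac12e^{-p}x^2$ has the sign of $x_f(p)-x$. By (H4) and \eqref{eq:VW}, there is $C_1\ge1$ such that $x_f(p)\le C_1e^{p/(K+1)}$ for $-L\le p\le0$.

Let $x\ge C_1e^{-L/(K+1)}$ and $p_x:=\min\{0,(K+1)\log(x/C_1)\}\ge-L$. The infima defining $U(x)$ and $U^\eps(x)$ do not change when restricted to $p\ge p_x$. As $f$ is increasing, they change by at most $\eps x^2$ when further restricted to $p\le L$. At a minimizer on $[p_x,L]$ the derivative is nonpositive, so $f'\le\frac12e^{-p_x}x^2\le C\Theta(x)$ there. By \eqref{eq:VW}, $|V-W_0|\le C\varsigma^2\Theta(x)$ at both minimizers. Hence $|U^\eps(x)-U(x)|\le C\varsigma^2\Theta(x)$.

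For smaller $x$ we have $\eps^{-1}\le Cx^{-K-1}$. Using the estimate at $x=1$ and $x(U^\eps)'(x)=2V'\le C/\eps$, we find
\[
|U^\eps(x)|+|U(x)|\le C\big(1+\eps^{-1}|\log x|+x^{-K}\big)\le C\eps\,\Theta(x).
\]
The bound for $\wt U$ follows from the last statement of Lemma \ref{lem:transform}(i), because the construction of $V$ commutes with $f\mapsto-f(-\,\cdot)$.
\end{proof}

\subsection{The starting values}

\begin{lem}\label{lem:start}
The values \eqref{eq:start} are well defined and satisfy \eqref{eq:entry} for $j=1$.
\end{lem}

\begin{proof}
We first show that, on one period around the origin,
\begin{equation}\label{eq:quad}
|\wh V_i-V^{(i)}|\le CL^6\delta^2\varsigma^{-i}\min(P[V],Q[V]),\qquad i=0,1,2 .
\end{equation}
The right-hand side is at least $\eps^3$. We may thus neglect the errors in $W_0$ and $\eps'$, and the Gaussian tails beyond $L\varsigma$, which are at most $\eps^{-C}e^{-L^2/2}$.

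Fix $p$ and write $\overline W_0(p-u)=b_0+b_1e^u+f(u)$, with $f(0)=f'(0)=0$. By Poisson summation, the quadrature error on $b_0+b_1e^u$ is at most $\eps^{-C}e^{-c\varsigma^2/\delta^2}$, apart from the tails. This is negligible too.

The remainder satisfies $f''-f'=2P[\overline W_0](p-u)\ge0$. As $\psi$ decreases in $|u|$, we get for $|u|\le L\varsigma$
\[
\psi(u)|f'(u)|\le C\psi(u)\int_{|u'|\le|u|}P[\overline W_0](p-u')\dd u'\le CP[V](p),
\]
and similarly $\psi(u)|f(u)|\le CL\varsigma P[V](p)$. On this interval $|\psi^{(i)}|\le C(L/\varsigma)^i\psi$ for $i\le4$. The trapezoidal error on $f$ is therefore at most
\[
\delta^2\int_{-L\varsigma}^{L\varsigma}\big|(\psi^{(i)}f)''\big|\dd u\le C\delta^2L^4(L/\varsigma)^iP[V](p).
\]
The same argument with $e^{-u}$ in place of $e^u$ gives the bound with $Q[V]$. This proves \eqref{eq:quad}. In particular $|\wh V_2|<\wh V_1$, so \eqref{eq:start} is well defined.

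Next, let $\tau\le\tau_0$. By Proposition \ref{prop:reg}(a), both $|w(\tau)-w(0)|$ and $|\ell(\tau)-\ell(0)-\gamma\tau|$ are at most
\[
CL^2\frac{\sqrt{\tau_0}}\varsigma\lambda(1-\lambda)\le CL^2M^{-4}\lambda(1-\lambda),
\]
and $\mu(\tau)\asymp\mu(0)$. As $W_\tau=\frac12e^\ell G(w)$, it follows that $|W_\tau(\tau)-e^{\gamma\tau}W_\tau(0)|\le CL^2M^{-4}\mu$.

We integrate this in time. Using \eqref{eq:quad} and the Lipschitz continuity of $(u_1,u_2)\mapsto u_1G(u_2/u_1)$ on $\{|u_2|<u_1\}$, we conclude that
\[
|e|\le CL^6M^{-4}\eps\mu\le M^{-3}\eps\mu\qquad\text{for }\tau\le\tau_0 .
\]
Finally, $\tau_1\theta_1\asymp\eps/M$, $h_1^2\asymp\eps/M^2$ and $k_1\asymp\eps/M$. Hence $|e^0|\le\frac14\tau_1\theta_1\mu$ and $[e]\le C\mu/M\le L^{12}\theta_1\mu$.
\end{proof}

\end{document}
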